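\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{informal}{Informal Theorem}
\newcommand{\FF}{\mathbb F}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}

\title{Many Cycles or Long Cycles: The Exact Capacity Trade-off of Asymmetric Hopfield Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An asymmetric Hopfield network stores temporal sequences as limit cycles. Kumar, Khina, Mallmann-Trenn and Natale recently showed that $n$ binary neurons can carry $\exp(\Omega(n/\log^2 n))$ noise-robust cycles of period $\exp(\Omega(\sqrt n/\log n))$. We determine the optimal trade-off between number, period and noise. The largest possible number of cycles that have period at least $2^{Sn}$ and survive independent flips of probability $p$ is $2^{n(1-h(p*h^{-1}(S))+o(1))}$, where $h$ is the binary entropy and $*$ is binary convolution. The upper bound holds for every deterministic dynamics on $n$ bits. It is attained by classical synchronous networks with at most three inputs per neuron, weights $\pm1$ and polylogarithmic recovery time. At the noise level $\frac12-\Theta(1/\sqrt{\log n})$ of the earlier theorem, we obtain $2^{\Theta(n/\log n)}$ cycles of period at least $2^{0.99n}$, or $2^{\Theta(n/\log^2n)}$ cycles of period at least $2^{n-n/\log n}$. We also find the smaller trade-off that applies when the position along the cycle must be recovered.
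\end{abstract}

\section{Introduction}

An associative memory restores a stored item from a corrupted copy. In a Hopfield network \cite{Hop} the stored items are attractors of a system of binary threshold neurons. With symmetric weights and the parallel updates of Little \cite{Lit}, every attractor has period one or two. With asymmetric weights, long limit cycles appear, and the network can act as a memory for rhythms and sequences.

Three quantities measure such a memory: the number of cycles, their period, and the noise they tolerate. All three draw on the same $2^n$ states. A single cycle can visit every state \cite{MGB}, but then there is no room for a second memory. Kumar, Khina, Mallmann-Trenn and Natale \cite{KKMN} showed that the three can be large together. Their networks have $\exp(\Omega(n/\log^2n))$ cycles of period $\exp(\Omega(\sqrt n/\log n))$, each robust to independent flips of probability $\frac12-\Theta(1/\sqrt{\log n})$. They give no upper bound, which leaves the following question.

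\begin{center}
\begin{minipage}{0.9\linewidth}\itshape
For a given period and noise level, how many robust limit cycles can $n$ bits support, and can a classical Hopfield network support that many?
\end{minipage}
\end{center}

We answer both parts. Let $h$ be the binary entropy, let $h^{-1}:[0,1]\to[0,\frac12]$ be its inverse, write $p*q=p(1-q)+q(1-p)$, and put
\[
\Phi(p,S)=1-h\big(p*h^{-1}(S)\big).
\]

\begin{informal}[Informal statement of Theorems~\ref{thm:main} and~\ref{thm:upper}]
There is an asymmetric Hopfield network on $n$ neurons with $2^{n(\Phi(p,S)-o(1))}$ limit-cycle attractors, each of period at least $2^{Sn}$ and robust to every flip probability up to $p$. No dynamics on $n$ bits has more than $2^{n(\Phi(p,S)+o(1))}$ such cycles. The error terms are polynomially small in $n$, and $p$ and $S$ may depend on $n$ as long as $\Phi(p,S)\ge n^{-c}$.
\end{informal}

Our contributions are the following.
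\begin{itemize}
\item \textbf{Optimal Number and Period:} At the noise level of \cite{KKMN}, one network raises the logarithm of the number of cycles from order $n/\log^2n$ to order $n/\log n$, and the logarithm of the period from order $\sqrt n/\log n$ to $0.99n$. For each period in our range, the logarithm of the number is optimal including its leading constant (Corollary~\ref{cor:compare}).
\item \textbf{Sparse Networks in the Classical Model:} Each neuron has one or three inputs of weight $\pm1$. There are no biases, self-connections or ties. Every neuron is counted in $n$ and is exposed to the noise.
\item \textbf{The Cost of Keeping Time:} If the network must also recover its position along the cycle, the optimal exponent falls from $\Phi(p,S)$ to $1-h(p)-S$ (Theorem~\ref{thm:phase}). For $p=0.1$ and period $2^{n/2}$, this is a fall from about $2^{0.30n}$ cycles to about $2^{0.03n}$.
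\end{itemize}

\section{Related Work}

The closest work is \cite{KKMN}, whose model and definition of robustness we use. Its networks are disjoint rings of blocks. A block holds one bit by repetition, the bits rotate, and the period is the least common multiple of the ring lengths. We keep the rings and the use of a least common multiple, but take it over exponentially large counters that travel around the rings. We know of no later improvement of the bounds of \cite{KKMN}.

Long cycles alone have been constructed several times. Random asymmetric networks have exponentially long cycles, but few of them \cite{BP}, and Muscinelli, Gerstner and Brea \cite{MGB} reach period $2^n$. Just and Enciso \cite{JE} obtain period $c^n$, for any $c<2$, in cooperative Boolean networks of bounded degree. They attach a small circuit to a long circular tape, and we borrow this layout. Just and Malicki \cite{JM} make such long attractors reachable from most initial states, and study single-bit perturbations. To our knowledge their construction also combines counters with different moduli. These works do not give many long cycles that remain distinguishable after a constant fraction of the state is flipped.

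For fixed points, Hillar and Tran \cite{HT} store $\exp(\Theta(\sqrt n))$ patterns robustly, and Chaudhuri and Fiete \cite{CF} store $\exp(\Omega(n))$ using expander codes. Aguilera and De Martino \cite{AD} give a mean-field theory for linearly many dynamical attractors. Bavisetty et al.\ \cite{BWLK} prove upper bounds on the stability of basins in Boolean networks.

The curve $\Phi$ is known in information theory. It bounds the capacity region of a broadcast channel with one noiseless and one noisy receiver. It is achieved there by Cover's superposition coding \cite{Cov}, and its optimality follows from \cite{WZ,AGK}. Our upper bound is that classical argument applied to basins of attraction. Our main work is to attain the curve by a network that holds its own decoder, when the decoder is corrupted along with the data. Efficient superposition codes are known for average error \cite{GAG}. We need a guarantee for every codeword and every smaller noise level, uniformly in the parameters, and derive one from polar codes \cite{Ari,GX}. The decoder is protected by a form of von Neumann's multiplexing \cite{vN}.

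\section{Setup: Asymmetric Hopfield Networks}

A network on $n$ neurons is given by a real matrix $(w_{ij})$ with zero diagonal. Its synchronous update map $F:\{-1,+1\}^n\to\{-1,+1\}^n$ is
\[
F(x)_i=\operatorname{sign}\Big(\sum_j w_{ij}x_j\Big),
\]
where a neuron with zero input keeps its state. We call the network \emph{$3$-sparse} if each row has exactly one or three nonzero entries, all equal to $\pm1$. Zero inputs then never occur.

\begin{definition}[Limit cycle and attractor]
A \emph{limit cycle} $\cC$ is a periodic orbit of $F$, and its \emph{period} is $|\cC|$. Its \emph{basin} $\cB(\cC)$ is the set of states whose orbit enters $\cC$. It is a \emph{limit-cycle attractor} if $\cB(\cC)\ne\cC$.
\end{definition}

For a state $x$, let $\tilde x_p$ be the random state obtained by flipping each coordinate independently with probability $p$.

\begin{definition}[Noise robustness \cite{KKMN}]
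A limit cycle $\cC$ is \emph{$(p,\rho)$-noise robust} if $\Pr[\tilde x_p\in\cB(\cC)]\ge1-\rho$ for every $x\in\cC$.
\end{definition}

These definitions make sense for any map $F$ of the cube to itself. Throughout, $\log$ has base $2$ and $[M]=\{0,\dots,M-1\}$. We identify $-1,+1$ with $0,1\in\FF_2$, so that noise adds a vector with the product law $\Ber(p)^n$. A \emph{circuit} consists of NOT gates and two-input AND and OR gates. Implied constants are absolute unless parameters are declared fixed.

\section{Analytical Tools}

We use three lemmas. The first two are proved in Appendix~\ref{app:entropy} and the third in Appendix~\ref{app:code}.

\subsection{Entropy of Noisy Sets}

\begin{lemma}\label{lem:phi}
Let $p\in[0,\frac12]$, $\theta=1-2p$ and $0\le S\le S'\le1$. Then
\begin{enumerate}
\item $0\le\Phi(p,S)-\Phi(p,S')\le S'-S$;
\item $\Phi(p,S)\le1-S$ and $\Phi(p,S)\le1-h(p)\le\theta^2$;
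\item $\frac12\theta^2(1-S)\le\Phi(p,S)\le2\theta^2(1-S)$.
\end{enumerate}
\end{lemma}

The next lemma says that a set which catches the noisy copies of many states must be large. Put $\eta_n=2+\sqrt{2n\ln n}\,\log(n+1)$.

\begin{lemma}\label{lem:volume}
Let $U,V\subseteq\FF_2^n$ with $|U|\ge2^{Sn}$. If $\Pr[\tilde x_p\in V]\ge1/n$ for all $x\in U$, then $\log|V|\ge n(1-\Phi(p,S))-\eta_n$.
\end{lemma}

\subsection{Two-Level Codes with Small Circuits}

Our codewords carry a \emph{label} $u$, which survives noise, and a \emph{counter} $a$, which need only be readable in the absence of noise.

\begin{lemma}\label{lem:code}
There is an absolute constant $\alpha\in(0,\frac15]$ such that the following holds for all sufficiently large $k=4^\nu$, all $p\in[0,\frac12]$ and all $S\in[0,1]$. There are positive integers $M,B$ and maps
\[
E:[M]\times[B]\to\FF_2^k,\qquad D=(D_1,D_2):\FF_2^k\to[M]\times[B],
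\]
computed by circuits of size $k^{O(1)}$, such that
\begin{enumerate}
\item $\log M\ge k(\Phi(p,S)-k^{-\alpha})$ and $\log B\ge k(S-k^{-\alpha})$;
\item $D(E(u,a))=(u,a)$ for all $u,a$;
\item $\Pr[D_1(E(u,a)+Z)\ne u]\le\exp(-k^{1/4})$ for all $u,a$, all $p'\le p$ and $Z\sim\Ber(p')^k$.
\end{enumerate}
\end{lemma}

\section{Exact Capacity of Asymmetric Hopfield Networks}\label{sec:main}

We first describe the architecture, then state the main results and sketch the construction's analysis. Full proofs are in Appendix~\ref{app:main}. Fix $k=4^\nu$, put $d=3^\nu\le k^{4/5}$, and let $G:\FF_2^k\to\FF_2^k$.

\begin{definition}[Majority program]
A \emph{majority program} for $G$ has levels $0,\dots,\Delta$, each with at least $k$ wires. A wire of level $i\ge1$ takes the majority of one or three distinct wires of level $i-1$, each possibly negated. Levels $0$ and $\Delta$ consist of $k$ data wires and one reference wire. On input $(y,+1)$ the output is $(G(y),+1)$.
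\end{definition}

A circuit with $g$ gates gives a program with $\Delta=g+1$ and at most $k+g+1$ wires per level. Evaluate one gate per level, copy all earlier wires forward, and select the outputs at the last level. The reference wire supplies the constant in $x\wedge x'=\maj(x,x',-1)$ and $x\vee x'=\maj(x,x',+1)$.

\begin{definition}[Decoding ring]
A \emph{bundle} is a set of $d$ neurons, called its copies, indexed by $v\in[3]^\nu$. A \emph{decoding ring} of length $\ell$ has cyclically ordered layers $L_0,\dots,L_{\ell-1}$, each with inputs only from the preceding layer.
\begin{enumerate}
\item After $L_0$ come the \emph{processor layers} $(i,s)$, for $0\le i\le\Delta$ and $0\le s\le\nu$, in lexicographic order. Layer $(i,s)$ has one bundle for each wire of level $i$.
\item In layer $(i,0)$ with $i\ge1$, copy $v$ of a wire applies that wire's gate to the copies $v$ of its input wires.
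\item In layer $(i,s)$ with $s\ge1$, copy $v$ of a wire takes the majority of the three copies of the same wire whose indices agree with $v$ outside coordinate $s$. We call this \emph{restoring step $s$}.
\item All other layers, including $L_0$ and $L_{\ell-1}$, are \emph{relay layers}. A relay layer has $k$ single data neurons and one reference bundle, and copies the preceding layer. In the first relay layer after the processor, each data neuron reads copy $(0,\dots,0)$ of its wire.
\item In layer $(0,0)$, all copies of a data wire read the corresponding data neuron of $L_0$. Here and in the relay layers, the reference bundle is copied index by index.
\end{enumerate}
\end{definition}

A decoding ring is a $3$-sparse network. It holds $\ell$ words of $k$ bits and applies $G$ to each of them once per turn. When $\ell$ is large, almost all its neurons are data neurons of relay layers. Our networks are disjoint unions of such rings.

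\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $n$. Let $\tau$ be an integer with $(\log n)^C\le\tau\le n$, and let $p\in[0,\frac12]$ and $S\in[0,1]$ satisfy $\Phi(p,S)\ge\tau^{-c}$. Then some $3$-sparse network on $n$ neurons has a family $\cA$ of limit-cycle attractors with the following properties.
\begin{enumerate}
\item (\textbf{Number of limit cycles}) $|\cA|\ge2^{n(\Phi(p,S)-\tau^{-c})}$.
\item (\textbf{Periods}) Every $\cC\in\cA$ has period at least $2^{Sn}$.
\item (\textbf{Noise robustness}) For every $\cC\in\cA$, every $x\in\cC$ and every $p'\le p$,
\[
\Pr\big[F^\tau(\tilde x_{p'})\in\cC\big]\ge1-\exp(-\tau^c).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Let $G$ decode a word to $(u,a)$, increase $a$ by one modulo a number $\pi(u)\in(B/2,B]$, and encode the result. The network holds $m\approx n/k$ words.

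\textit{1.} We choose labels whose moduli are $m$ prescribed distinct primes. This uses $O(\log n)$ bits of each label. The remaining bits, about $k\Phi(p,S)$ per word, name the cycle.

\textit{2.} By the Chinese remainder theorem, the counters run through all their joint values. There are at least $(B/2)^m$ of these.

\textit{3.} Noise inside the processor is removed by the restoring steps. Noise elsewhere reaches the decoder as independent flips of a codeword, so the labels survive. The counters may be destroyed. This does no harm, because all joint values of the counters lie on the same cycle.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $F$ be any map of $\{-1,+1\}^n$ to itself, $p\in[0,\frac12]$ and $S\in[0,1]$. Then $F$ has at most $2^{n\Phi(p,S)+\eta_n}$ limit cycles that have period at least $2^{Sn}$ and are $(p,1-1/n)$-noise robust.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:volume} with $U=\cC$ and $V=\cB(\cC)$, the basin of each such cycle has at least $2^{n(1-\Phi(p,S))-\eta_n}$ states. Distinct cycles have disjoint basins.
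\end{proof}

Thus the exponent $\Phi$ cannot be exceeded even if recovery need only succeed with probability $1/n$. For $\tau=n$, the two theorems determine the logarithm of the optimal number of cycles to within $n^{1-c}+\eta_n$. Polylogarithmic $\tau$ is enough for the noise level of the main theorem of \cite{KKMN}.

\begin{corollary}\label{cor:compare}
Let $p=\frac12-\Theta(1/\sqrt{\log n})$. There are $3$-sparse networks with either of the following families of $(p,o(1))$-noise robust attractors, recovered in $(\log n)^{O(1)}$ steps:
\begin{enumerate}
\item $2^{\Theta(n/\log n)}$ attractors of period at least $2^{Sn}$, for any fixed $S\in(0,1)$;
\item $2^{\Theta(n/\log^2n)}$ attractors of period at least $2^{n-n/\log n}$.
\end{enumerate}
In both cases the logarithm of the number of attractors is optimal up to a factor $1+o(1)$.
\end{corollary}

\begin{proof}
Take $\tau=\lceil(\log n)^{\max(C,3/c)}\rceil$, and in the second case $S=1-1/\log n$. By Lemma~\ref{lem:phi}, $\Phi(p,S)$ is $\Theta(1/\log n)$ in the first case and $\Theta(1/\log^2n)$ in the second. Both $\tau^{-c}$ and $\eta_n/n$ are of smaller order. Apply Theorems~\ref{thm:main} and~\ref{thm:upper}.
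\end{proof}

\section{Phase Recovery and One-Step Recovery}

The dense networks of \cite{KKMN} have two properties beyond noise robustness. The perturbed trajectory rejoins the unperturbed one, and it does so in a single step. We now show that exponential gains remain when these properties are required.

\begin{definition}[Phase robustness]
A limit cycle $\cC$ is \emph{$(p,\rho)$-phase robust} if, for every $x\in\cC$, with probability at least $1-\rho$ there is a $T$ with $F^T(\tilde x_p)=F^T(x)$.
\end{definition}

\begin{theorem}\label{thm:phase}
Put $\Psi(p,S)=1-h(p)-S$.
\begin{enumerate}
\item (\textbf{Construction}) Theorem~\ref{thm:main} holds with $\Psi$ in place of $\Phi$, in both hypothesis and conclusion, and with the event in its third item replaced by $F^\tau(\tilde x_{p'})=F^\tau(x)$.
\item (\textbf{Optimality}) Any map of $\{-1,+1\}^n$ to itself has at most $2^{n\Psi(p,S)+\eta_n}$ limit cycles that have period at least $2^{Sn}$ and are $(p,1-1/n)$-phase robust.
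\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
\textit{1.} Store the counter inside the protected label. \textit{2.} Every state of every cycle now needs its own set of about $2^{nh(p)}$ noisy copies. See Appendix~\ref{app:phase}.
\end{proof}

At $p=\frac12-\Theta(1/\sqrt{\log n})$, the choice $S=(1-h(p))/2$ gives $2^{\Omega(n/\log n)}$ phase robust cycles of period $2^{\Omega(n/\log n)}$. Both bounds of \cite{KKMN} are again improved. For one-step recovery we combine Theorem~\ref{thm:main} with their dense blocks.

\begin{corollary}\label{cor:onestep}
Fix $S\in(0,1)$. Let $p<\frac12$ be such that $d_0=\lceil12\ln n/(1-2p)^2\rceil=o(n)$. Some network on $n$ neurons has $2^{(1-S-o(1))n/d_0}$ attractors of period at least $2^{(S-o(1))n/d_0}$, such that $\Pr[F(\tilde x_{p'})=F(x)]\ge1-1/n$ for each of their states $x$ and each $p'\le p$.
\end{corollary}

At the noise level of \cite{KKMN}, this keeps $\exp(\Omega(n/\log^2n))$ cycles and raises the period to $\exp(\Omega(n/\log^2n))$. The proof is in Appendix~\ref{app:phase}.

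\section{Conclusion}

The number, period and noise tolerance of limit cycles on $n$ bits are governed by the function $\Phi$, or by $\Psi$ if the phase must be recovered. Synchronous Hopfield networks with three inputs per neuron attain both bounds. Higher-order interactions and denser wiring therefore cannot improve these exponents for deterministic binary networks.

\paragraph{Limitations.}
The results are asymptotic, the constants $c$ and $C$ are not optimized, and we report no simulations. Parts of the decoder are chosen by the probabilistic method. The processor is an engineered circuit with some negative weights, and we make no claim of biological plausibility for it. As in \cite{KKMN}, the cycles are determined by the construction, the noise acts at a single time, and updates are synchronous. We do not determine the optimum when $\Phi(p,S)<n^{-c}$, or when recovery must take one step.

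\appendix

\section{Entropy of Noisy Sets}\label{app:entropy}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
For $q\in(0,\frac12]$ we have $q\le p*q\le\frac12$. The derivative $\theta h'(p*q)$ of $q\mapsto h(p*q)$ therefore lies between $0$ and $h'(q)$. Integration gives item 1. Next,
\[
1-h\Big(\frac{1-t}2\Big)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)\ln2}\in\Big[\frac{t^2}2,\,t^2\Big]\qquad(0\le t\le1),
\]
since the coefficients sum to $1$ and the first exceeds $\frac12$. Item 2 follows from this and item 1, as $\Phi(p,1)=0$ and $\Phi(p,0)=1-h(p)$. For item 3, let $t=1-2h^{-1}(S)$. The displayed function equals $1-S$ at $t$ and $\Phi(p,S)$ at $\theta t$. Compare the two estimates.
\end{proof}

We use two classical facts. Mrs.\ Gerber's lemma \cite{WZ} states that if $X\in\FF_2^n$ has entropy at least $Sn$ and $Z\sim\Ber(p)^n$ is independent of $X$, then $H(X+Z)\ge nh(p*h^{-1}(S))$. McDiarmid's inequality \cite{McD} states that a $1$-Lipschitz function of $n$ independent bits deviates from its mean by at least $s$ in a given direction with probability at most $e^{-2s^2/n}$.

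\begin{proof}[Proof of Lemma~\ref{lem:volume}]
We follow the blowing-up method of \cite{AGK}. Let $s=\sqrt{n\ln n/2}$, and let $V'$ be the set of points within Hamming distance $2s$ of $V$. Fix $x\in U$ and let $f$ be the distance from $\tilde x_p$ to $V$. Since $\Pr[f=0]\ge1/n$, the lower tail bound gives $\mathbb Ef\le s$. The upper tail bound then gives $\Pr[\tilde x_p\notin V']\le1/n$.

Now let $X$ be uniform on $U$. Conditioning on whether $X+Z\in V'$, we get
\[
n(1-\Phi(p,S))\le H(X+Z)\le1+\log|V'|+\tfrac1n\cdot n.
\]
Finally, $|V'|\le|V|(n+1)^{2s}$.
\end{proof}

\section{Construction of Two-Level Codes}\label{app:code}

\subsection{Background on Polar Codes}

We need a version of the theorem of Guruswami and Xia \cite{GX} whose constants do not depend on the channel. We derive it from their lemmas by their two-stage argument.

\begin{lemma}\label{lem:polar}
There is an absolute $\beta\in(0,\frac12]$ such that the following holds for all sufficiently large $b=2^\nu$ and every multiple $r\in(0,\frac12]$ of $1/b$. There are a binary matrix $Q$ with at most $bh(r)+b^{1-\beta}$ rows and a circuit $\Dec$ of size $b^{O(1)}$ such that $\Pr[\Dec(Qw)\ne w]\le b^{-10}$ for $w\sim\Ber(r)^b$.
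\end{lemma}

\begin{proof}
The polar transform turns the binary symmetric channel with flip probability $r$ into $b$ synthetic channels. A uniformly random one is reached by $\nu$ independent fair steps, each called $+$ or $-$. Let $H_t,\zeta_t\in[0,1]$ be the conditional entropy and the Bhattacharyya parameter after $t$ steps. We use these facts from \cite{Ari} and \cite[Eqs.~(1) and (7), Lemma~2, Propositions~3 and~4, Lemma~8]{GX}.
\begin{itemize}
\item $\mathbb EH_t=h(r)$ and $\zeta_t^2\le H_t$.
\item $\mathbb E\sqrt{H_t(1-H_t)}\le\lambda^t$ for a universal constant $\lambda\in(0,1)$.
\item $\zeta_{t+1}=\zeta_t^2$ after a $+$ step, and $\zeta_{t+1}\le2\zeta_t-\zeta_t^2$ after a $-$ step. In particular, $\zeta_t$ is a supermartingale.
\item Any set $I$ of synthetic channels defines a linear code of dimension $|I|$. For a uniformly random codeword, successive cancellation decoding fails with probability at most the sum of the Bhattacharyya parameters in $I$.
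\end{itemize}
Let $t=\lfloor\nu/2\rfloor$ and $\delta=\lambda^t$. If $H_t>\delta$, then $1-H_t\le\sqrt{H_t(1-H_t)/\delta}$. Taking expectations gives $\Pr[H_t\le\delta]\ge1-h(r)-\sqrt\delta$. On this event $\zeta_t\le\delta^{1/2}$. By the maximal inequality, the process then stays at most $\delta^{1/4}$ except with conditional probability $\delta^{1/4}$. Also, at least $\nu/5$ of the remaining steps are $+$ steps, except with probability $e^{-\Omega(\nu)}$.

When all this happens, $-\log\zeta\ge a\nu$ from time $t$ on, for an absolute $a>0$. A $+$ step doubles $-\log\zeta$. A $-$ step lowers it by at most $1$, and so multiplies it by at least $1-1/(a\nu)$. Hence, for large $\nu$,
\[
-\log\zeta_\nu\ge a\nu\,2^{\nu/5}\big(1-1/(a\nu)\big)^\nu\ge b^{1/5}.
\]
For a suitable absolute $\beta$, we obtain a code of dimension at least $b(1-h(r))-b^{1-\beta}$ with error at most $b2^{-b^{1/5}}\le b^{-10}$. After denominators are cleared, its decoder performs $O(b\log b)$ arithmetic operations on integers of $O(b\log b)$ bits. It therefore has circuits of polynomial size.

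Let $Q$ be a parity-check matrix of full row rank and $J$ a right inverse of $Q$. For a uniformly random codeword $c$, the word $JQw+c$ is the sum of $w$ and a uniformly random codeword independent of $w$. Decoding it and subtracting the result returns $w$ with probability at least $1-b^{-10}$. Fix the best $c$ to define $\Dec$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:code}}

Let $b=2^\nu=\sqrt k$. A codeword will consist of $b$ pieces of length $b$. Each piece is the sum of a word of a linear code, which carries label information, and a word of weight $qb$, which carries counter information. Set
\[
q=\frac{\max(2,\lceil bh^{-1}(S)\rceil)}b,\qquad r=\frac{\lceil b\,(p*q)\rceil}b.
\]
Both lie in $(0,\frac12]$. We have $h(q)\ge S$ and $0\le r-p*h^{-1}(S)\le3/b$. By concavity of $h$, it follows that $h(r)\le1-\Phi(p,S)+h(3/b)$.

For $0\le i\le b$ let $p_i=\min(i/b,p)$, and let $\mu$ be the uniform mixture of the laws $\Ber(p_i)^b$. The probability of a given word of weight $i$ under $\Ber(p')^b$ is maximized over $p'\in[0,p]$ at $p_i$. Hence
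\begin{equation}\label{eq:dom}
\Ber(p')^b\le(b+1)\mu\quad\text{pointwise, for all }p'\le p.
\end{equation}

\medskip\noindent\textbf{Step 1: One decoder for all noise levels.}
Take $Q$ and $\Dec$ from Lemma~\ref{lem:polar}. Let $w=e+z$, with $e\sim\Ber(q)^b$ and $z\sim\mu$ independent. In component $i$ of the mixture, $w\sim\Ber(p_i*q)^b$. Since $p_i*q\le r$, adding an independent Bernoulli vector of a suitable rate gives the law $\Ber(r)^b$. By averaging, there is a fixed vector $v_i$ such that the candidate
\[
\hat w_i=\Dec(Qw+Qv_i)+v_i
\]
equals $w$ with probability at least $1-b^{-10}$ in component $i$.

Let $Q'$ be a binary matrix with $12\nu$ rows. Given $(Qw,Q'w)$, return the first candidate with $Q'\hat w_i=Q'w$, or $0$ if there is none. Call $w$ \emph{correctable} if this procedure returns $w$. For uniformly random $Q'$, a given wrong candidate passes the test with probability $b^{-12}$. We can therefore fix $Q'$ so that
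\begin{equation}\label{eq:avg}
\Pr[e+z\text{ is not correctable}]\le b^{-10}+(b+1)b^{-12}\le2b^{-10}.
\end{equation}
Let $K=\ker Q\cap\ker Q'$. For large $b$, its dimension $\kappa$ is at least $b\Phi(p,S)-2b^{1-\beta}$. If $c\in K$ and $w$ is correctable, the procedure recovers $w$, and thus $c$, from $c+w$.

\medskip\noindent\textbf{Step 2: A recognizable set of safe words.}
Let $\Sigma$ be the set of words of weight $qb$. This is the most likely weight under $\Ber(q)^b$, so $\Sigma$ has probability at least $1/(b+1)$ and $|\Sigma|\ge2^{bh(q)}/(b+1)$. Put
\[
\varphi(e)=\mu\{z:e+z\text{ is not correctable}\}.
\]
By \eqref{eq:avg}, the mean of $\varphi$ over $\Sigma$ is at most $3b^{-9}$.

As in Adleman's argument \cite{Adl}, draw $b^4$ independent samples $z_j$ from $\mu$. Call $e\in\Sigma$ \emph{safe} if every $e+z_j$ is correctable. The probability that some $e$ with $\varphi(e)>1/(b(b+1))$ is safe is at most $2^b\exp(-b^2/2)$. The expected fraction of unsafe words is at most $3b^{-5}$, so this fraction exceeds $b^{-4}$ with probability at most $3/b$. Fix samples for which neither event occurs. Safety is then decided by a circuit of polynomial size, and \eqref{eq:dom} gives
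\begin{equation}\label{eq:safe}
\Pr_{Z\sim\Ber(p')^b}[e+Z\text{ is not correctable}]\le1/b\qquad\text{for all safe $e$ and all }p'\le p.
\end{equation}

\medskip\noindent\textbf{Step 3: Indexing safe words.}
Since $|\Sigma|\ge\binom b2\ge b+1$, the integer $A=\lfloor|\Sigma|/(b+1)\rfloor$ is at least $|\Sigma|/(2b+2)$. Thus $\log A\ge bS-O(\log b)$, and there are at most $b^{-4}|\Sigma|\le A/2$ unsafe words. For $0\le i\le b$ and $a\in[A]$, let $e(i,a)$ be the word of lexicographic rank $iA+a$ in $\Sigma$, counting from $0$.

Following Lautemann \cite{Lau}, choose independent uniform shifts $s_0,\dots,s_b\in[A]$. For a given $a$, the $b+1$ words $e(i,(a+s_i)\bmod A)$ are all unsafe with probability at most $2^{-b-1}$. As $A\le2^b$, we can fix shifts for which this happens for no $a$. Let $\gamma(a)$ be the first safe word in this list. The rank of $\gamma(a)$ determines $i$ and then $a$. Ranks in $\Sigma$ are sums of binomial coefficients, and can be computed and inverted in polynomial time. So $\gamma$ is injective, and both $\gamma$ and a left inverse $\FF_2^b\to[A]$ have circuits of polynomial size.

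\medskip\noindent\textbf{Step 4: Concatenation \cite{For}.}
Let $t=\lceil\sqrt b\rceil$. If $\kappa\ge\nu$, identify $K$ with the field of order $2^\kappa\ge b$. Take a Reed--Solomon code over this field of length $b$ and dimension $b-2t$. It corrects $t$ errors in polynomial time. Write its $M=2^{\kappa(b-2t)}$ codewords as $(c_1(u),\dots,c_b(u))\in K^b$. If $\kappa<\nu$, let $M=1$ and $c_j(0)=0$. Put $B=A^b$, write $a\in[B]$ with base-$A$ digits $a_1,\dots,a_b$, and define
\[
E(u,a)=\big(c_j(u)+\gamma(a_j)\big)_{j=1}^b.
\]
In both cases $\log M\ge\kappa b-2tb\ge k\Phi(p,S)-O(b^{2-\beta})$, and $\log B\ge kS-O(b\log b)$. This proves item 1 with $\alpha=\beta/3$.

The map $D_1$ applies Step 1 to each piece and then decodes the Reed--Solomon code. The map $D_2$ subtracts the codeword of the decoded label and applies the left inverse of $\gamma$ to each piece. Undefined or out-of-range values are replaced by $0$. By \eqref{eq:safe}, the pieces fail independently, each with probability at most $1/b$. So $D_1$ errs with probability at most
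\[
\binom b{t+1}b^{-t-1}\le\frac1{(t+1)!}\le e^{-\sqrt b}=\exp(-k^{1/4}).
\]
This is item 3. For $p'=0$ it says that $D_1(E(u,a))=u$, and item 2 follows. \qed

\section{Proof of Main Results}\label{app:main}

\subsection{One Turn of a Noisy Ring}

Consider a decoding ring for $G$ inside a network of $n$ neurons. We allow $L_{\ell-1}$ to contain extra \emph{padding neurons}, which copy a neuron of $L_{\ell-2}$ and have no outgoing edges.

The content of a layer is a function of the previous content of the preceding layer. The $\ell$ contents therefore travel around the ring without interacting. Let $T_0(y)$ be the content of $L_0$ with data $y$ and all reference copies equal to $+1$. For $j<\ell$, let $T_j(y)$ be the content it produces in $L_j$ after $j$ steps. All bundles in $T_j(y)$ are constant, and the successor of $T_{\ell-1}(y)$ is $T_0(G(y))$.

\begin{lemma}\label{lem:turn}
Let $p'\le p\le\frac12$ and $\theta=1-2p$. Suppose that at time $0$ layer $L_j$ holds $T_j(y)$, with each neuron flipped independently with probability $p'$. Then, with probability at least $1-n\exp(-\theta^2\sqrt k/4)$, at time $\ell$ it holds
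\[
T_j\big(G(y+Z)+Z'\big).
\]
Here one of the random vectors $Z,Z'$ is identically zero, and the other has law $\Ber(p'')^k$ for some $p''\le p$.
\end{lemma}

\begin{proof}
\textbf{Step 1: A single gate.}
Say that a neuron has \emph{bias} $t\in[0,1]$ if it agrees with its noiseless value with probability $(1+t)/2$. Call $\psi=1-t^2$ its \emph{defect}. The error probability is at most the defect. Consider a majority gate with three independent inputs of bias $t$, and recall that $\maj(x_1,x_2,x_3)=(x_1+x_2+x_3-x_1x_2x_3)/2$.

If the noiseless inputs agree, the output has bias $(3t-t^3)/2\ge t$ and defect
\[
(1-t^2)^2(1-t^2/4)\le\psi^2.
\]
If they do not agree, the output has bias $(t+t^3)/2$ and defect
\[
(1-t^2)\big(1+\tfrac34t^2+\tfrac14t^4\big)\le(1-t^2)(1-t^2)^{-3/4}=\psi^{1/4}.
\]
So a restoring step gives defect at most $\psi^2$. Any gate of the program, including a copy or a negation, gives defect at most $\psi^{1/4}$.

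\medskip\noindent\textbf{Step 2: A full set of restoring steps.}
Let $0\le s\le\nu$. Suppose that constant bundles suffer independent flips of probability $p'$. Suppose that they then pass through restoring steps $s+1,\dots,\nu$, then one layer of gates or any number of copying layers, acting index by index, and then restoring steps $1,\dots,s$.

We claim that each resulting neuron is computed by a formula that reads no noisy neuron twice. The last $s$ steps form a ternary tree over $3^s$ copies of one wire, and the indices of these copies differ in their first $s$ coordinates. The gate of each copy reads distinct wires at the same index. The earlier steps form ternary trees that stay within one wire and leave the first $s$ coordinates fixed. These trees are therefore disjoint, which proves the claim.

Thus the inputs of every gate in the formula are independent. They also have equal bias: before the gate layer the bias is the same for all wires and copies, and afterwards it is the same for all copies of a wire. The initial defect is at most $1-\theta^2$. By Step 1, each resulting neuron is wrong with probability at most
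\[
(1-\theta^2)^{2^\nu/4}\le\exp(-\theta^2\sqrt k/4).
\]
In each case below we apply this bound to at most $n$ neurons, and work on the event that all of them are correct.

\medskip\noindent\textbf{Step 3: The position of the layer.}
\begin{itemize}
\item Let $L_j=(i,s)$ with $i<\Delta$. By Step 2, the content is exactly the noiseless one when it reaches $(i+1,s)$. Take $Z=Z'=0$.
\item Let $j=0$. The data are $y+Z$ with $Z\sim\Ber(p')^k$. They enter the processor as constant bundles, and the reference bundle is correct at layer $(0,\nu)$. From there on, the content is the one produced by $T_0(y+Z)$. Take $Z'=0$.
\item Let $L_j$ be another relay layer. Its data are $G(y)+Z'$ with $Z'\sim\Ber(p')^k$. Data and reference are copied unchanged to $L_0$. As in the previous case, from layer $(0,\nu)$ on the content is the one produced by $T_0(G(y)+Z')$. Take $Z=0$.
\item Let $L_j=(\Delta,s)$. Each data neuron of the next relay layer receives the result of $\nu-s$ restoring steps on its own bundle. The data are thus $G(y)+Z'$, where the coordinates of $Z'$ are independent with a common rate $p''\le p'$. The reference bundle passes through steps $s+1,\dots,\nu$, then copying layers, then steps $1,\dots,s$. It is correct at layer $(0,s)$. From there on, the content is the one produced by $T_0(G(y)+Z')$. Take $Z=0$.\qedhere
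\end{itemize}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Step 1: The counter map.}
Suppose that $E:[M]\times[B]\to\FF_2^k$ and $D:\FF_2^k\to[M]\times[B]$ have circuits of size $k^{O(1)}$, that $D\circ E$ is the identity, and that $M,B\ge12n$. We choose these maps in Step 2. Note that $M,B\le2^k$.

By the prime number theorem, for large $n$ the interval $(B/2,B]$ contains at least $B/(3\ln B)\ge B/(3k)$ primes. Its integers can be covered by at most $B/(3n)$ windows of $3n$ consecutive integers, all inside the interval. Hence some window $\{B_0,\dots,B_0+3n-1\}\subseteq(B/2,B]$ contains at least $n/k$ primes. Define
\[
\pi(u)=B_0+(u\bmod3n),\qquad G(y)=E\big(u,(a+1)\bmod\pi(u)\big)\quad\text{where }(u,a)=D(y).
\]
The sets $O_u=\{E(u,a):a\in[\pi(u)]\}$ are disjoint cycles of $G$ of length $\pi(u)$. Moreover,
\begin{equation}\label{eq:land}
G(y)\in O_{D_1(y)}\qquad\text{for every }y\in\FF_2^k.
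\end{equation}
All integers involved have $O(k)$ bits, so $G$ has a circuit of size $k^{O(1)}$. There is therefore an absolute integer $C_1$ such that the processor for $G$ has at most $k^{C_1}$ neurons.

\medskip\noindent\textbf{Step 2: Parameters.}
Set $C=6(C_1+2)$ and $c=\alpha/(2C_1+4)$. Let $k$ be the largest power of $4$ with $k^{C_1+2}\le\tau$. Put $\eps=k^{-\alpha}$ and $R=\Phi(p,S)$. Since $(4k)^{C_1+2}>\tau$, for large $n$ we have
\begin{equation}\label{eq:par}
k\ge(\log n)^5,\qquad20\eps\le\tau^{-c}\le R,\qquad\log(12n)\le\eps k.
\end{equation}
By Lemma~\ref{lem:phi}, $S\le1-20\eps$ and $\theta^2\ge20\eps$, where $\theta=1-2p$. Take $E,D$ from Lemma~\ref{lem:code} with parameters $p$ and $S+6\eps$. By the first item of Lemma~\ref{lem:phi},
\begin{equation}\label{eq:MB}
\log M\ge k(R-7\eps),\qquad\log B\ge k(S+5\eps).
\end{equation}
In particular $M,B\ge12n$, as Step 1 requires.

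Let $\ell=k^{C_1}$, so that $2\ell\le\tau$. The processor has at most $\ell/k$ layers. A decoding ring of length $\ell$ therefore exists, and it has at most $\ell(k+d+1)$ neurons. Take $z=\lfloor n/(\ell(k+d+1))\rfloor\ge1$ disjoint rings, and add padding neurons to one of them to reach exactly $n$ neurons. Call each of the $m=z\ell$ layers a \emph{slot}. Since $d\le k^{4/5}$ and $\ell k\le n/k$,
\begin{equation}\label{eq:m}
n\ge mk\ge\frac{nk}{k+d+1}-\ell k\ge(1-3\eps)n.
\end{equation}

\medskip\noindent\textbf{Step 3: Constructing limit cycles.}
For a family $\mathbf y=(y_\sigma)$ of words indexed by slots, let $X(\mathbf y)$ be the state in which slot $\sigma$ holds $T_j(y_\sigma)$, where $j$ is the position of $\sigma$ in its ring. In every ring, $F$ acts on these states by
\begin{equation}\label{eq:shift}
(y_0,\dots,y_{\ell-1})\mapsto(G(y_{\ell-1}),y_0,\dots,y_{\ell-2}).
\end{equation}
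So $F^\ell$ applies $G$ to every word. The content $T_j(y)$ determines $G(y)$, and $G$ is injective on $\bigcup_uO_u$. Hence $X$ is injective on families of words from this union.

For a family of labels $\mathbf u=(u_\sigma)$, let
\[
\Omega_{\mathbf u}=\{X(\mathbf y):y_\sigma\in O_{u_\sigma}\text{ for all }\sigma\}.
\]
These sets are pairwise disjoint. By \eqref{eq:shift}, $F$ maps $\Omega_{\mathbf u}$ bijectively onto $\Omega_{\mathbf u'}$, where $\mathbf u'$ is obtained by rotating the labels of all rings by one place.

Assign distinct primes $\pi_\sigma$ from the window to the slots. This is possible because $m\le n/k$. Call $\mathbf u$ \emph{admissible} if $\pi(u_\sigma)=\pi_\sigma$ for all $\sigma$. On $\Omega_{\mathbf u}$ the map $F^\ell$ then adds $(1,\dots,1)$ to the counters in $\prod_\sigma\mathbb Z/\pi_\sigma\mathbb Z$. By the Chinese remainder theorem, this action has a single orbit. Hence the union of the sets $\Omega_{\mathbf u'}$ over the $\ell$ simultaneous rotations $\mathbf u'$ of $\mathbf u$ is a single limit cycle $\cC_{\mathbf u}$. Let $\cA$ be the family of these cycles.

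Flip one neuron of a layer $(0,0)$ in a state of $\cC_{\mathbf u}$. The first restoring step removes the error, so the image under $F$ is unchanged. As $F$ is injective on $\cC_{\mathbf u}$, the flipped state lies in the basin but not on the cycle. So $\cC_{\mathbf u}$ is an attractor.

\medskip\noindent\textbf{Step 4: Number and periods (proof of (1) and (2)).}
Since the primes are distinct, no nontrivial rotation of an admissible family is admissible. Distinct admissible families therefore give distinct cycles. Each slot has at least $\lfloor M/(3n)\rfloor\ge M/(6n)$ admissible labels. By \eqref{eq:par}, \eqref{eq:MB} and \eqref{eq:m},
\[
\log|\cA|\ge mk(R-8\eps)\ge n(R-11\eps)\ge n(R-\tau^{-c}).
\]
Each period is at least $\prod_\sigma\pi_\sigma\ge(B/2)^m$. Since $S+4\eps\le1$, its logarithm is at least
\[
mk(S+4\eps)\ge n(1-3\eps)(S+4\eps)\ge Sn.
\]

\medskip\noindent\textbf{Step 5: Noise robustness (proof of (3)).}
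Let $x=X(\mathbf y)\in\Omega_{\mathbf u'}\subseteq\cC_{\mathbf u}$ and $p'\le p$. Apply Lemma~\ref{lem:turn} to every slot, and run the network for one more turn. Outside the exceptional events of that lemma,
\begin{equation}\label{eq:two}
F^{2\ell}(\tilde x_{p'})=X(\mathbf y'),\qquad y'_\sigma=G\big(G(y_\sigma+Z_\sigma)+Z'_\sigma\big).
\end{equation}
In each slot one of the two noise vectors is zero. The other has law $\Ber(p'')^k$ with $p''\le p$, and is added to a fixed word of $O_{u'_\sigma}$, namely $y_\sigma$ or $G(y_\sigma)$. By Lemma~\ref{lem:code}, $D_1$ returns $u'_\sigma$ on this noisy word except with probability $\exp(-k^{1/4})$. In that case \eqref{eq:land} gives $y'_\sigma\in O_{u'_\sigma}$. If this holds in all slots, then $F^{2\ell}(\tilde x_{p'})\in\Omega_{\mathbf u'}$, and so $F^\tau(\tilde x_{p'})\in\cC_{\mathbf u}$.

We have $\theta^2\sqrt k/4\ge5k^{3/10}\ge k^{1/4}$. A union bound over slots shows that the total failure probability is at most $2n^2\exp(-k^{1/4})$. By \eqref{eq:par}, both $\log n$ and $\tau^c$ are at most $k^{1/5}$. For large $n$, the failure probability is therefore at most $\exp(-\tau^c)$. \qed

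\subsection{Proofs of Theorem~\ref{thm:phase} and Corollary~\ref{cor:onestep}}\label{app:phase}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
\textit{1.} We repeat the preceding proof with $R=\Psi(p,S)$ and a different code. The bounds $S\le1-20\eps$ and $\theta^2\ge20\eps$ still hold, because $\Psi\le1-S$ and $\Psi\le1-h(p)$. Let $E^0,D^0$ be the maps of Lemma~\ref{lem:code} for the parameters $p$ and $0$. Their number of labels $M_0$ satisfies $\log M_0\ge k(1-h(p)-\eps)$. Put
\[
B=2^{\lceil k(S+5\eps)\rceil},\qquad M=\lfloor M_0/B\rfloor,\qquad E(u,a)=E^0(uB+a,0).
\]
Let $D(y)$ be the quotient and remainder of $D^0_1(y)$ on division by $B$, or $(0,0)$ if $D_1^0(y)\ge MB$. These maps have circuits of size $k^{O(1)}$, and we take $C_1$ large enough to cover both constructions. Inequalities \eqref{eq:MB} hold and $D\circ E$ is the identity, so Steps 1 to 4 apply.

In Step 5, the map $D$ now recovers both $u$ and $a$ with the stated probability. Then $G$ takes the same value on the noisy word as on the noiseless one. So \eqref{eq:two} gives $y'_\sigma=G(G(y_\sigma))$ in every slot, that is, $F^{2\ell}(\tilde x_{p'})=F^{2\ell}(x)$.

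\textit{2.} For a periodic state $x$, let $V_x$ be the set of states $y$ with $F^T(y)=F^T(x)$ for some $T$. These sets are disjoint, because $F$ is injective on periodic states. If $x$ lies on a $(p,1-1/n)$-phase robust cycle, Lemma~\ref{lem:volume} with $U=\{x\}$ gives $|V_x|\ge2^{nh(p)-\eta_n}$. Such cycles thus contain at most $2^{n(1-h(p))+\eta_n}$ states in total. Divide by $2^{Sn}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:onestep}]
Apply Theorem~\ref{thm:main} with $n'=\lfloor n/d_0\rfloor$ neurons, noise level $0$ and $\tau=n'$, noting that $\Phi(0,S)=1-S$. Replace each neuron by a block of $d_0$ neurons, and each edge by a complete bipartite graph with the same weight. Give any leftover neurons the inputs of the first block and no outgoing edges. States that are constant on blocks follow the original dynamics, which gives the number and the periods.

Let $\theta=1-2p$. After flips of probability $p'\le p$, the common input of a block is a sum of at most $3d_0$ independent signs. Its mean has the correct sign and absolute value at least $\theta d_0$. By Hoeffding's inequality, the sum is zero or has the wrong sign with probability at most $\exp(-\theta^2d_0/6)\le n^{-2}$. A union bound over the blocks gives one-step recovery. A single flip is always corrected, so the cycles are attractors.
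\end{proof}

\section{Related-Work Comparison}

Table~\ref{tab:compare} lists the guarantees at the noise level $p=\frac12-\Theta(1/\sqrt{\log n})$.

\begin{table}[h]
\centering\small
\caption{Lower bounds on the number and period of robust limit cycles.}\label{tab:compare}
\begin{tabular}{lllll}
\toprule
Result & $\log(\text{number})$ & $\log(\text{period})$ & Inputs per neuron & Recovery\\
\midrule
Kumar et al.\ \cite{KKMN} & $\Omega(n/\log^2n)$ & $\Omega(\sqrt n/\log n)$ & $\Theta(\log^2n)$ & one step, in phase\\
Corollary~\ref{cor:onestep} & $\Omega(n/\log^2n)$ & $\Omega(n/\log^2n)$ & $\Theta(\log^2n)$ & one step, in phase\\
Theorem~\ref{thm:phase} & $\Omega(n/\log n)$ & $\Omega(n/\log n)$ & at most $3$ & polylog, in phase\\
Corollary~\ref{cor:compare}(1) & $\Omega(n/\log n)$ & $0.99n$ & at most $3$ & polylog\\
Corollary~\ref{cor:compare}(2) & $\Omega(n/\log^2n)$ & $n-n/\log n$ & at most $3$ & polylog\\
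\bottomrule
\end{tabular}
\end{table}

\end{document}
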